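# A Short Convergence Proof for Relaxation Methods in Image Denoising

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jia, Zhao, and Zhao proved that their first relaxation method for total variation denoising converges if the relaxation parameter $t$ and the step size $\tau$ satisfy $0<t<2$ and $0<\tau\le(2-t)/4$. We give a short self-contained proof. The inequality that characterizes a projection is written at the midpoint of two consecutive iterates, where it splits into two nonnegative terms and a telescoping term. This removes the estimate of a cross term on which earlier proofs depend, and it gives convergence in the larger range $0<t<2$, $0<\tau\le 1/(4t)$. We also give one condensed proof of the convergence theorems for their second relaxation method and its high-order version, under the original hypotheses.

**Key words and phrases:** image denoising, total variation, relaxation methods, projected gradient method, energy method.

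**AMS Mathematics Subject Classification:** 65K10, 49M20, 94A08.

## §1. Introduction

Fix $N\ge2$, and identify images with real arrays $u=(u(i,j))_{1\le i,j\le N}$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $\|\cdot\|_1$ for the $\ell_1$ norm. A linear operator $D$ has adjoint $D^T$ and operator norm $\|D\|$. Let
$$\nabla_xu(i,j):=u(i,j)-u(i-1,j),\qquad \nabla_yu(i,j):=u(i,j)-u(i,j-1),$$
with the convention that $\nabla_xu(1,j)=\nabla_yu(i,1)=0$.

Given a noisy image $f$ and $\mu>0$, the anisotropic version of the model of Rudin, Osher, and Fatemi [9] asks for the solution $u^*$ of
$$\min_u\Big[\frac1\mu\big(\|\nabla_xu\|_1+\|\nabla_yu\|_1\big)+\frac12\|u-f\|^2\Big].\tag{1.1}$$
Let $\lambda>0$ and $\tau:=\lambda/\mu$, and let $cut(\cdot,1/\lambda)$ denote truncation of each entry to the interval $[-1/\lambda,1/\lambda]$. The first relaxation method of Jia, Zhao, and Zhao [6] starts from $b_x^0=b_y^0=0$ and computes, for $k=1,2,\dots$,
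$$\begin{aligned}
u^k&:=f-\tau(\nabla_x^Tb_x^{k-1}+\nabla_y^Tb_y^{k-1}),\\
b_x^k&:=(1-t)b_x^{k-1}+t\,cut(b_x^{k-1}+\nabla_xu^k,1/\lambda),\\
b_y^k&:=(1-t)b_y^{k-1}+t\,cut(b_y^{k-1}+\nabla_yu^k,1/\lambda).
\end{aligned}\tag{1.2}$$
Their main result [6, Theorem 1] states that $u^k\to u^*$ if
$$0<t<2\quad\text{and}\quad\tau\le(2-t)/4.\tag{1.3}$$
Its proof introduces auxiliary sequences of thresholded vectors and subgradients, combines several error equations, and bounds an indefinite quadratic form.

The scheme (1.2) is a relaxed projected gradient method for a dual problem of the kind studied by Chambolle [3]. The theorem therefore also follows from later work on forward-backward splitting with long steps, by Giselsson [5], by Bartz, Dao, and Phan [2], and by Aragón-Artacho and Torregrosa-Belén [1]. The simplest earlier proof known to us is the direct argument of [1, Theorem 3.3 and Corollary 3.4], specialized to (1.2). It shows that the Euclidean distance to a dual solution decreases. To do so, it absorbs a cross term by means of cocoercivity, the Cauchy–Schwarz inequality, and Young's inequality with a suitable weight.

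We show that this step can be omitted. At the midpoint of two consecutive iterates the cross terms telescope, so there is nothing to absorb. The proof then works whenever
$$0<t<2\quad\text{and}\quad\tau\le1/(4t).\tag{1.4}$$
This range contains (1.3), including its endpoint, because $t(2-t)\le1$.

The midpoint substitution is borrowed from the energy method for linear two-level difference schemes; see Samarskii [10, Chap. 6]. The range (1.4) was suggested by the circle criterion of control theory; see [7] for the use of such criteria in optimization. Parts of this range have close precedents. For $t\le1$, Mangasarian [8] used the corresponding bound on the product of relaxation parameter and step size for symmetric linear complementarity problems. His descent argument keeps the iterates feasible, which can fail for $t>1$. Condat, Kitahara, Contreras, and Hirabayashi [4] used a norm adapted to a quadratic objective to allow all $0<t<2$, under a condition that corresponds here to $\tau\le1/8$. We have not found the full range (1.4) in the literature. None of these results is used in our proofs.

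In §2 we prove convergence under (1.4) and compare the argument with the earlier ones. In §3 we treat the other two convergence theorems of [6]. A brief summary follows in §4.

## §2. The First Relaxation Method

Put
$$Du:=\sqrt\tau\,(\nabla_xu,\nabla_yu),\qquad b^k:=\sqrt\tau\,(b_x^k,b_y^k),\qquad C:=\big[-\sqrt\tau/\lambda,\sqrt\tau/\lambda\big]^{2N^2},\tag{2.1}$$
and let $P$ be the nearest-point projection onto $C$. The function minimized in (1.1) is
$$E(u):=\max_{b\in C}\langle b,Du\rangle+\tfrac12\|u-f\|^2,$$
and (1.2) becomes
$$u^k:=f-D^Tb^{k-1},\qquad b^k:=(1-t)b^{k-1}+tP(b^{k-1}+Du^k).\tag{2.2}$$

The operator in (2.1) satisfies the familiar bound $\|D\|^2<8\tau$. Indeed, apply $(\alpha-\beta)^2\le2\alpha^2+2\beta^2$ to the values of $u$ at each pair of adjacent pixels. A pixel has at most four neighbors, so $\|Du\|^2\le8\tau\|u\|^2$. Equality forces $u$ to vanish at the corners and to take opposite values at adjacent pixels, and hence forces $u=0$.

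From now on, $D$ may be any linear operator between finite-dimensional Euclidean spaces, and $C$ any nonempty compact convex subset of the target space.

We first derive the standard optimality condition. Choose $b^*$ minimizing $\|f-D^Tb\|^2$ over $C$, and put $u^*:=f-D^Tb^*$. Differentiation along the segment from $b^*$ to $p\in C$ gives
$$\langle p-b^*,Du^*\rangle\le0\qquad\forall\,p\in C.\tag{2.3}$$
Thus $b^*$ attains the maximum in $E(u^*)$, and for every $u$,
$$E(u)\ge\langle b^*,Du\rangle+\tfrac12\|u-f\|^2=E(u^*)+\tfrac12\|u-u^*\|^2.$$
So $u^*$ is the unique minimizer of $E$. For arbitrary $b$ and $u$, the projection $p=P(b+Du)$ satisfies $\langle p-b^*,p-b-Du\rangle\le0$, since $b^*\in C$. Adding (2.3), we obtain
$$\langle p-b^*,\;p-b-D(u-u^*)\rangle\le0\qquad\text{for }p=P(b+Du).\tag{2.4}$$

**Theorem 1.** *If $0<t<2$ and $t\|D\|^2<2$, then the scheme (2.2) satisfies $u^k\to u^*$ for every initial vector $b^0$. In particular, the images $u^k$ in (1.2) converge to the solution of (1.1) under (1.4), and hence under (1.3).*

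**Proof.** Let $A:=DD^T$, $c:=1-t/2$, and $B:=I-(t/2)A$. The hypotheses give $c>0$ and $B$ positive definite. Hence the symmetric operator $S:=B+cA$ is also positive definite. Put
$$e^k:=b^k-b^*,\qquad m^k:=\frac{e^k+e^{k-1}}2,\qquad d^k:=\frac{e^k-e^{k-1}}t.$$
Apply (2.4) with $b=b^{k-1}$ and $u=u^k$. By (2.2), $p-b=d^k$ and $u^k-u^*=-D^Te^{k-1}$. Since $e^{k-1}=m^k-(t/2)d^k$, we get
$$\begin{aligned}
0&\ge\langle e^{k-1}+d^k,\;Ae^{k-1}+d^k\rangle\\
&=\langle m^k+c\,d^k,\;Am^k+Bd^k\rangle\\
&=\|D^Tm^k\|^2+c\langle Bd^k,d^k\rangle+\langle Sm^k,d^k\rangle.
\end{aligned}\tag{2.5}$$
The last term equals $\big(\langle Se^k,e^k\rangle-\langle Se^{k-1},e^{k-1}\rangle\big)/(2t)$. Summing over $k$ yields
$$\sum_{k=1}^\infty\Big(\|D^Tm^k\|^2+c\langle Bd^k,d^k\rangle\Big)\le\frac{\langle Se^0,e^0\rangle}{2t}.$$
Therefore $D^Tm^k\to0$ and $d^k\to0$, so that $u^k-u^*=-D^Tm^k+(t/2)D^Td^k\to0$.

For the data (2.1), condition (1.4) gives $t\|D\|^2<8t\tau\le2$. □

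To compare this with the earlier proofs, expand the first line of (2.5) without passing to the midpoint:
$$\frac{\|e^k\|^2-\|e^{k-1}\|^2}{2t}+\|D^Te^{k-1}\|^2+c\|d^k\|^2+\langle Ae^{k-1},d^k\rangle\le0.$$
The last term has no definite sign. Absorbing it into the two preceding terms leads to the condition $\|D\|^2<2(2-t)$, and thus to (1.3). This is the role of inequalities (13) and (14) in [1]. The corresponding step is the completion of a square in [6, (2.15)], and in [2] it lies in the composition rule, Proposition 2.5. In (2.5), everything after the projection inequality is an identity, and the two upper bounds on $t$ are simply the positivity of $c$ and $B$.

The experiments with (1.2) in [6, §§3–4] use $t=\tau=1/2$. This choice lies outside (1.3), which allows only $\tau\le3/8$ when $t=1/2$. It is covered by Theorem 1.

**Remark.** For the data (2.1) and $0<t<2$, the condition $t\|D\|^2<2$ is necessary for convergence for all $f$ and all $b^0$. Suppose that it fails. Then $B$ has a nonpositive eigenvalue, so $\langle Bp,p\rangle$ attains its minimum over the cube $C$ at some $p\ne0$. This minimum is nonpositive, which forces $D^Tp\neq0$. Minimality also gives $P(p-c^{-1}Bp)=p$.

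Take $f=0$ and $b^0=tp/(2-t)$. Then $b^0+Du^1=b^0-Ab^0=-(p-c^{-1}Bp)$. Since $P$ is odd,
$$b^1=(1-t)b^0-tp=-b^0.$$
Hence $b^k=(-1)^kb^0$, and $u^k=(-1)^kD^Tb^0$ does not converge. This example uses a nonzero initial vector, and we do not claim necessity for the particular choice $b^0=0$.

## §3. The Second Relaxation Method and High-order Difference Schemes

The second method of [6] relaxes $u$ instead of $b$. In the notation of §2, it reads
$$b^k:=P(b^{k-1}+Du^k),\qquad u^{k+1}:=(1-s)u^k+s(f-D^Tb^k),\tag{3.1}$$
with $b^0=0$ and $u^1=f$. The following proof condenses the argument of [6] by using (2.4). Unlike the proof of Theorem 1, it retains their completion of a square.

**Theorem 2.** *If $0<s\le1$ and $\|D\|^2<2(2-s)^2$, then the scheme (3.1) satisfies $u^k\to u^*$.*

**Proof.** Put $r:=1-s$, $q:=2-s$, $w^k:=u^k-u^*$, $e^k:=b^k-b^*$, and $d^k:=e^k-e^{k-1}$. Then
$$w^{k+1}-rw^k=-sD^Te^k.\tag{3.2}$$
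The sequence $(e^k)$ is bounded because $C$ is bounded. Since $0\le r<1$, the sequence $(w^k)$ is bounded as well. By (2.4),
$$\langle Dw^k,e^k\rangle\ge\langle d^k,e^k\rangle=\tfrac12\big(\|d^k\|^2+\|e^k\|^2-\|e^{k-1}\|^2\big).\tag{3.3}$$
For $k\ge2$, multiply (3.2) by $r$ and add the same equation with index $k-1$. As $1-r^2=sq$ and $re^k+e^{k-1}=qe^k-d^k$, this gives
$$qw^k+D^T(qe^k-d^k)=\frac rs\,(w^{k-1}-w^{k+1}).$$
Pair this identity with $w^k$ and use (3.3). With $W_k:=(r/s)\langle w^k,w^{k+1}\rangle+(q/2)\|e^k\|^2$, the result is
$$W_{k-1}-W_k\ge q\|w^k\|^2-\langle Dw^k,d^k\rangle+\frac q2\|d^k\|^2\ge\Big(q-\frac{\|D\|^2}{2q}\Big)\|w^k\|^2.$$
The last coefficient is positive and $(W_k)$ is bounded. Thus $\sum_k\|w^k\|^2<\infty$, and $w^k\to0$. □

The bound on $\|D\|$ says that $(2-s)^2I-D^TD/2$ is positive definite. With the data (2.1), Theorem 2 is therefore [6, Theorem 2].

The high-order model of [6, §5] adds $(\|\Delta_xu\|_1+\|\Delta_yu\|_1)/\nu$ to the function in (1.1), where $\nu>0$, $\Delta_x:=\nabla_x^T\nabla_x$, and $\Delta_y:=\nabla_y^T\nabla_y$. Its iteration has two further dual variables $c_x^k$ and $c_y^k$. With $\sigma:=\lambda/\nu$, take
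$$\begin{aligned}
Du&:=(\sqrt\tau\,\nabla_xu,\ \sqrt\tau\,\nabla_yu,\ \sqrt\sigma\,\Delta_xu,\ \sqrt\sigma\,\Delta_yu),\\
b^k&:=(\sqrt\tau\,b_x^k,\ \sqrt\tau\,b_y^k,\ \sqrt\sigma\,c_x^k,\ \sqrt\sigma\,c_y^k),\\
C&:=\big[-\sqrt\tau/\lambda,\sqrt\tau/\lambda\big]^{2N^2}\times\big[-\sqrt\sigma/\lambda,\sqrt\sigma/\lambda\big]^{2N^2}.
\end{aligned}$$
Then $E$ is the objective function of that model, (3.1) is its iteration, and Theorem 2 gives [6, Theorem 3].

## §4. Conclusion

For $0<t<2$ and $\lambda/\mu\le1/(4t)$, convergence of the first relaxation method follows from one projection inequality, one substitution, and one telescoping sum. This contains the main theorem of [6] and covers the parameters used with that method in the experiments there. Since $C$ may be any nonempty compact convex set, the proof also applies to the isotropic model, where $C$ is a product of discs.

The argument depends on $A$ being linear and symmetric, as it is for a quadratic fidelity term. It does not replace the results of [1], [2], and [5] for general cocoercive operators.
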